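# Near-Optimal Private Transport Potentials for Every Cost on Finite Domains

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how accurately the dual potentials of optimal transport (OT), and of its entropic version with parameter $\eta$, can be released under $(\varepsilon,\delta)$-differential privacy. The cost is arbitrary, the domains are finite, and each marginal consists of $n$ sensitive records. Let $\gamma_k^\eta$ be the largest margin by which a matching of $k$ pairs can be optimal, softened at temperature $\eta$, and let $W_\eta=\max_{2\le k\le n\varepsilon}k\gamma_k^\eta$. For $\varepsilon$ below an absolute constant and $\delta\le n^{-2}$, we prove that the minimax dual gap of OT is $W_0/(n\varepsilon)$ for every cost, up to a factor polylogarithmic in $n$ and the domain sizes. For entropic OT with $\delta>0$ and $\eta$ at most the scale of the cost, we attain $W_\eta/(n\varepsilon)$ up to polylogarithmic factors. We prove a matching lower bound whenever $W_\eta$ exceeds a constant multiple of $\eta\sqrt{n\varepsilon}$. These mechanisms are not efficient, so we also give a polynomial-time noisy Sinkhorn algorithm. For accuracy of order $\eta$, its sample size is optimal for every cost, up to logarithms and a polynomial in the ratio of the cost scale to $\eta$.**

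## I. Introduction

Given a cost $c$ and a parameter $\eta\ge0$, the entropic optimal transport (EOT) problem between distributions $\mu$ and $\nu$ is

$$\mathsf{OT}_c^\eta(\mu,\nu):=\min_{\pi\in\Pi(\mu,\nu)}\mathbb E_\pi[c]+\eta\,\mathsf D_{\mathsf{KL}}(\pi\|\mu\otimes\nu),$$

where $\Pi(\mu,\nu)$ is the set of couplings. Classical OT is the case $\eta=0$. The solution is described by two dual potentials. For $\eta=0$ they are the prices that support an optimal matching. For $\eta>0$ they determine the coupling, and they are what the Sinkhorn algorithm computes [2, 3].

Wang and Goldfeld [1] asked for the privacy-utility tradeoff (PUT) of this computation when both marginals consist of sensitive records. They added noise to the Sinkhorn iterates and measured utility by the dual gap. Their bound depends on the cost only through $\|c\|_\infty$ and contains the factor $e^{48\|c\|_\infty/\eta}$. They left lower bounds open.

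A bound in terms of $\|c\|_\infty$ cannot distinguish a planar cost from an unstructured one. The goal of this work is to identify the property of a given cost that determines its PUT.

### *A. Contributions*

We show that this property is a sequence of *assignment margins* $\gamma_2^\eta\ge\gamma_3^\eta\ge\cdots$, which enters through

$$\frac{W_\eta}{n\varepsilon}=\frac1{n\varepsilon}\max_{2\le k\le n\varepsilon}k\,\gamma_k^\eta .$$

The general results concern finite domains, and the lower bounds assume that $\varepsilon$ is below an absolute constant and $\delta\le n^{-2}$.

For OT, this expression is the PUT of every cost up to logarithmic factors. The upper bound holds under pure differential privacy (DP) and adapts to the unknown support of one marginal.

For EOT with $\delta>0$ and $\eta$ at most the scale of the cost, the expression is again an upper bound up to logarithms. It is tight unless it is already $O(\eta/\sqrt{n\varepsilon})$. In that remaining range it can fail to be tight, and we do not determine the PUT of every cost there.

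As an application, we treat the quadratic cost on $[0,1]^d$ for fixed $d\ge2$. For $\eta$ below a constant multiple of $1/\log(n\varepsilon)$, its PUT is $\min\{(n\varepsilon)^{-2/d},\eta^{1-d/2}/(n\varepsilon)\}$ up to logarithms, with no regularity assumption on the data.

The mechanisms that attain these rates take exponential time in general. We complement them with a polynomial-time noisy Sinkhorn algorithm that adapts to the margins without computing them, at a polynomial loss in the accuracy and regularization parameters.

Two arguments are central. For the lower bound, independent perturbations of $k$ well-separated pairs need not work, because they can trigger long-range transport that hides the local structure. We instead perturb along a cheap circulation, which exists when $k$ maximizes $k\gamma_k^\eta$. For the upper bound, we show that a short advice string makes each Sinkhorn step halve the error, regardless of conditioning. We run all advice strings at once and privately select an outcome.

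### *B. Related work*

Lalanne et al. [5] select a smooth potential privately using the semi-dual objective. Near-minimax rates for smooth transport maps were later obtained in [6]. Both works concern the quadratic cost and regular densities. For metric costs, covering and packing bounds are known for the related problem of private synthetic measures [7]; see [8] for guarantees in terms of intrinsic dimension. Hsu et al. [9] compute private prices for public goods in large supply and prove impossibility results for small supply. Without privacy, [10] gives minimax rates for EOT with power costs, and [11] shows that empirical OT adapts to the simpler marginal. These works do not characterize private transport for an arbitrary cost.

Our margins are a quantitative version of tropical rank [12]. We use the relative-error mechanism of [13] as a black box. We also adapt several known techniques:

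- the exponential mechanism [14] and chaining [15, 16];
- bounds via independence numbers of directed graphs [17], and sensitivity sampling [18];
- the Sinkhorn progress argument of [19];
- the generalization property of DP [20], and Lipschitz extensions [21].

## II. Background and Preliminaries

Throughout, $\mathcal X,\mathcal Y$ are finite sets and $c:\mathcal X\times\mathcal Y\to\mathbb R$ is public. A dataset $D_n=(x_1,\dots,x_n,y_1,\dots,y_n)$ has empirical marginals $\mu,\nu$, and we write $\mu f=\mathbb E_\mu[f]$. We assume $\varepsilon\le1$ and set

$$N:=n\varepsilon\ge2,\qquad \ell:=\log(n|\mathcal X||\mathcal Y|).$$

The letter $C$ denotes an absolute constant, and $L$ a factor of the form $C(\ell+\log(1/\delta))^C$. Both may change between occurrences.

### *A. Entropic Optimal Transport*

For $\varphi:\mathcal X\to\mathbb R$, $\psi:\mathcal Y\to\mathbb R$ and $\eta>0$, the dual objective is

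$$\mathsf D_\eta(\varphi,\psi):=\mu\varphi+\nu\psi-\eta\,(\mu\otimes\nu)(p)+\eta,\qquad p:=e^{(\varphi\oplus\psi-c)/\eta}.$$

We set $\mathsf D_0=\mu\varphi+\nu\psi$ if $\varphi\oplus\psi\le c$ on all pairs of records, and $\mathsf D_0=-\infty$ otherwise. In both cases $\max\mathsf D_\eta=\mathsf{OT}_c^\eta$ [3]. The *dual gap* is $\mathsf G_\eta:=\mathsf{OT}_c^\eta-\mathsf D_\eta$. Every coupling has mutual information at most $\log n$, so

$$\mathsf G_\eta\le\mathsf G_0+\eta\log n.\tag{1}$$

The $c$-transform $\psi^c(x):=\min_y\{c(x,y)-\psi(y)\}$ is 1-Lipschitz in $\psi$ for the supremum norm.

For $\eta>0$, put $K=e^{-c/\eta}$, $a=e^{-\varphi/\eta}$ and $b=e^{-\psi/\eta}$. We extend optimal potentials to the whole domains by the Sinkhorn equations

$$a^\star(x)=\nu\big(K(x,\cdot)/b^\star\big),\qquad b^\star(y)=\mu\big(K(\cdot,y)/a^\star\big).\tag{2}$$

With $\chi(z):=e^z-1-z\ge0$ and $\pi^\star$ the optimal coupling,

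$$\mathsf G_\eta(\varphi,\psi)=\eta\,\mathbb E_{\pi^\star}\big[\chi\big((\varphi\oplus\psi-\varphi^\star\oplus\psi^\star)/\eta\big)\big].\tag{3}$$

Thus $\mathsf G_\eta/\eta$ is the generalized KL divergence between $\pi^\star$ and the measure $p\cdot(\mu\otimes\nu)$.

### *B. Differential Privacy*

Two datasets are neighbors if they differ in one of their $2n$ records.

**Definition 1** (Differential privacy)**.** *A mechanism $M$ is $(\varepsilon,\delta)$-DP if $\mathbb P(M(D_n)\in E)\le e^\varepsilon\,\mathbb P(M(D_n')\in E)+\delta$ for all neighbors $D_n,D_n'$ and all events $E$.*

We use basic composition, advanced composition and group privacy [4], together with the following result.

**Lemma 1** (Relative-error release [13, Theorem 3.1])**.** *Let $\mathcal Q$ be a finite family of functions $\mathcal Y\to[0,1]$, let $\zeta\in(0,1/2)$, and let $\delta\in(0,1)$. Suppose $1/\zeta$, $1/\varepsilon$ and $\log|\mathcal Q|$ are polynomial in $n\ell$. There is an $(\varepsilon,\delta)$-DP mechanism whose outputs $\hat q\in[0,1]$ satisfy, with probability at least $1-n^{-10}$,*

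$$|\hat q-\nu q|\le\zeta\,\nu q+\frac{L\log(2|\mathcal Q|)}{\zeta n\varepsilon}\qquad\text{for all }q\in\mathcal Q.\tag{4}$$

*It runs in time polynomial in $n,|\mathcal Y|,|\mathcal Q|$ and $1/\zeta$.*

The cited theorem treats Boolean queries. The stated form follows by averaging over the thresholds $\mathbb 1\{q\ge i/n\}$, $i\in[n]$.

We also need a version that holds for all $\zeta$ at once. Split the budget among the dyadic $\zeta\in[1/(4n),1/4]$, and choose a probability measure $\hat\nu$ consistent with every resulting inequality (4). On success one exists, namely $\nu$. Then $|\hat\nu q-\nu q|\le3\zeta\,\nu q+3\tau/\zeta$ for each such $\zeta$, where $\tau=L\log(2|\mathcal Q|)/N\ge1/n$. Optimizing over $\zeta$ gives

$$|\hat\nu q-\nu q|\le C\big(\sqrt{\tau\,\nu q}+\tau\big)\qquad\text{for all }q\in\mathcal Q.\tag{5}$$

## III. Differentially Private Entropic OT

### *A. Problem Formulation*

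The scalar $\mathsf{OT}_c^\eta$ has sensitivity $O(\|c\|_\infty/n)$ and can be released with Laplace noise. We therefore study the potentials, which are the output of the algorithm in [1]. That work indexes them by records. We release them as functions on the public domains, as in the billboard model of [9], so that each participant can evaluate them at their own record.

**Definition 2** (PUT function)**.** *For $\eta\ge0$, let*

$$u_\eta(\varepsilon,\delta):=\inf_M\sup_{D_n}\mathbb E\big[\mathsf G_\eta(M(D_n))\big],$$

*where $M$ ranges over $(\varepsilon,\delta)$-DP mechanisms with values in $\mathbb R^{\mathcal X}\times\mathbb R^{\mathcal Y}$.*

### *B. Assignment Margins*

**Definition 3** (Margins)**.** *A $k$-configuration consists of pairs $(\bar x_i,\bar y_i)\in\mathcal X\times\mathcal Y$, $i\in[k]$, with repetitions allowed, and a vector $v\in\mathbb R^k$. Its slacks are*

$$s_{ij}:=c(\bar x_i,\bar y_j)-c(\bar x_j,\bar y_j)+v_j-v_i.$$

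*For $k\ge2$ and $\eta>0$, maximizing over $k$-configurations, define*

$$\gamma_k^0:=\max\ \min_{i\ne j}s_{ij},\qquad \gamma_k^\eta:=\max\ \Big\{-\eta\log\Big(\frac1k\sum_{i\ne j}e^{-s_{ij}/\eta}\Big)\Big\}.$$

*For $\eta\ge0$, set $W_\eta:=\max_{2\le k\le N}k\gamma_k^\eta$.*

The slacks are reduced costs with zero diagonal, so the definition is symmetric in $\mathcal X$ and $\mathcal Y$. For every $\eta$,

$$\gamma_2^\eta=\Gamma:=\tfrac12\max_{x,x',y,y'}\big\{c(x,y')+c(x',y)-c(x,y)-c(x',y')\big\}.$$

We call $\Gamma$ the *scale* of the cost and assume $\Gamma>0$. Subtracting a function of $x$ and a function of $y$ from $c$ changes neither the margins nor the PUT. We may thus make one row and one column of $c$ vanish, and assume $|c|\le2\Gamma$.

For $2\le k'\le k$,

$$\gamma_{k'}^\eta\ge\gamma_k^\eta+\eta\log\frac{k-1}{k'-1},\qquad \gamma_k^\eta\ge\gamma_k^0-\eta\log k.\tag{6}$$

The first inequality follows by averaging over subsets of size $k'$, and the second is immediate. For $0<\eta\le\Gamma$, the *effective rank*

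$$r_\eta:=\max\{k:\gamma_k^\eta\ge\eta\}$$

is therefore finite and at least 2.

## IV. The Privacy-Utility Tradeoff

We state the lower and upper bounds, then present an efficient algorithm, and finally evaluate the PUT of standard costs.

### *A. Characterization of the PUT*

**Theorem 1** (Lower bound)**.** *There are absolute constants $\varepsilon_0,C_1>0$ such that the following holds for every cost and all $\eta\ge0$, $\varepsilon\le\varepsilon_0$ and $0\le\delta\le n^{-2}$. If $2\le k\le N$ and $\gamma_k^\eta\ge\eta\log(C_1N/k^2)$, then*

$$u_\eta(\varepsilon,\delta)\ge\frac{k\gamma_k^\eta}{CN}.$$

For $A\subseteq\mathcal X$, let $W_0(A)\le W_0$ denote the quantity $W_0$ for the cost restricted to $A\times\mathcal Y$.

**Theorem 2** (Upper bound for OT)**.** *For every cost there is an $(\varepsilon,0)$-DP mechanism whose output satisfies $\varphi\oplus\psi\le c$ everywhere and, on every dataset,*

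$$\mathbb E[\mathsf G_0]\le C\ell^4\,\frac{W_0(\operatorname{supp}\mu)+\Gamma}{N}.$$

**Theorem 3** (Upper bound for EOT)**.** *For every cost, $0<\eta\le\Gamma$ and $\delta\in(0,1)$, we have $u_\eta(\varepsilon,\delta)\le L\,W_\eta/N$.*

The proofs are in Sections V-A to V-C. Combining the three theorems gives the PUT.

**Corollary 1** (PUT of an arbitrary cost)**.** *Let $\varepsilon\le\varepsilon_0$ and $0\le\delta\le n^{-2}$. For every cost,*

$$\frac{W_0}{CN}\le u_0(\varepsilon,\delta)\le C\ell^4\,\frac{W_0}{N}.$$

*If moreover $\delta>0$, $0<\eta\le\Gamma$ and $W_\eta\ge\eta\sqrt{C_1N}$, then*

$$\frac{W_\eta}{CN}\le u_\eta(\varepsilon,\delta)\le L\,\frac{W_\eta}{N}.$$

*Proof.* The upper bounds follow from Theorems 2 and 3 and $W_0\ge2\Gamma$. Since $k\log(C_1N/k^2)\le\sqrt{C_1N}$ for all $k$, the maximizer of $k\gamma_k^\eta$ satisfies the hypothesis of Theorem 1. □

**Remark 1** (The condition on $W_\eta$)**.** *Some condition is needed. Take $c=\mathbb 1\{x\ne y\}$ on two points and $\eta=1$, so that $W_\eta\ge2$. The Sinkhorn map is a uniform contraction modulo constants [3], so the potentials are Lipschitz in the two marginal masses. Adding Laplace noise to these masses gives gap $O(N^{-2})$ by (3).*

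### *B. A Polynomial-Time Algorithm*

The following variant of the Sinkhorn algorithm estimates each kernel sum with small relative error. It then adds a floor proportional to the largest possible summand.

**Algorithm 1** Floored noisy Sinkhorn

1. Given $T,\zeta,\lambda$, initialize $b\equiv1$ and $a\equiv\max K$.
2. For $t=1,\dots,T$, perform a row step if $t$ is odd, and the symmetric column step if $t$ is even. A row step is:
   - Set $m(x)=\max_yK(x,y)/b(y)$ and $q_x(y)=K(x,y)/(b(y)m(x))$.
   - Obtain estimates $\hat q_x$ of $\nu q_x$, $x\in\mathcal X$, from Lemma 1.
   - Update $a(x)=m(x)(\hat q_x+\lambda)/(1-\zeta)$.
3. Output $(-\eta\log a,-\eta\log b)$ as it stood before a uniformly random step.

**Theorem 4** (Privacy and utility of Algorithm 1)**.** *Let $\eta,\alpha\in(0,\Gamma]$ and $\delta\in(0,1)$, and suppose*

$$N\ge L\,r_\eta\,(\Gamma/\eta)^{1/2}(\Gamma/\alpha)^5.$$

*With parameters chosen without knowledge of $r_\eta$, Algorithm 1 is $(\varepsilon,\delta)$-DP, uses $\operatorname{poly}(n,|\mathcal X|,|\mathcal Y|)$ real arithmetic operations, and has $\mathbb E[\mathsf G_\eta]\le\alpha$.*

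**Remark 2** (Optimality in the cost)**.** *Let $\varepsilon\le\varepsilon_0$, $\delta\le n^{-2}$ and $C\le N\le r_\eta$. Theorem 1 with $k=\lfloor N\rfloor$ gives $u_\eta\ge\eta/C$. For accuracy a small multiple of $\eta$, the factor $r_\eta$ in Theorem 4 is therefore necessary for each individual cost.*

### *C. Application to Standard Costs*

**Corollary 2** (Metric and quadratic costs)**.** *Let $\varepsilon\le\varepsilon_0$ and $0<\delta\le n^{-2}$.*

*(i) Let $c$ be a metric on $\mathcal X=\mathcal Y$, and let $\mathrm{sep}_k$ be the largest possible minimum distance among $k$ points. Then $u_0$ equals $N^{-1}\max_{2\le k\le N}k\,\mathrm{sep}_k$ up to a factor $C\ell^4$.*

*(ii) Let $c=\|x-y\|^2$ on $[0,1]^d$, with $d\ge2$ fixed. There is $c_d>0$ such that, for $0\le\eta\le c_d/\log N$,*

$$u_\eta(\varepsilon,\delta)=\tilde\Theta\Big(\frac{\min\{N,\eta^{-d/2}\}^{1-2/d}}{N}\Big),$$

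*where $\tilde\Theta$ hides constants and powers of $\log(n/\delta)$ that depend on $d$.*

In (ii), the rate is $N^{-2/d}$ for $\eta\le N^{-2/d}$ and $\eta^{1-d/2}/N$ above that threshold.

## V. Proofs

When $\eta>0$, we divide the cost by $\eta$ and assume $\eta=1$, except in Section V-E. We then drop $\eta$ from $\gamma_k^\eta$, $W_\eta$ and $r_\eta$.

### *A. Proof of Theorem 1*

The case $\eta=0$ follows from (1) and (6) by letting $\eta\downarrow0$. So take $\eta=1$, and assume $\gamma_k>0$, as otherwise there is nothing to prove. Let $C_0\ge2$ be a large constant, let $\varepsilon_0\le1/2$ be a small one, and put $C_1=2e^{2C_0}/\varepsilon_0$. Until the last line of the proof, the constants $C$ depend on neither.

*1) An extremal configuration:* Call $k\in[2,N]$ *good* if $\gamma_k\ge C_0$ and $k^2e^{\gamma_k}\ge2N/\varepsilon_0$.

If the given $k$ is not good, then $\gamma_k<C_0$, and the hypothesis forces $k\ge2e^{C_0}$. By (6), $k'=1+\lfloor(k-1)e^{-C_0}\rfloor\ge2$ has $\gamma_{k'}\ge\gamma_k+C_0$. Since $k'\ge ke^{-C_0}/2$, it is good, and $k'\gamma_{k'}\ge e^{-C_0}k\gamma_k/2$.

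It thus suffices to treat the good $k$ that maximizes $k\gamma_k$. Write $\gamma=\gamma_k$. Maximality gives

$$\gamma_{\lfloor k/2\rfloor+1}<4\gamma,\qquad \Gamma\le k\gamma/2.\tag{7}$$

Otherwise $\lfloor k/2\rfloor+1$ or $2$, respectively, would be good with a larger product. Fix a configuration with $\sum_{i\ne j}e^{-s_{ij}}=ke^{-\gamma}$.

**Lemma 2** (Cheap circulation)**.** *There is a nonnegative matrix $T$ with zero diagonal and $\sum_jT_{ij}=\sum_jT_{ji}\le1$ for all $i$, such that its total mass $|T|$ and the numbers $w_{ij}=s_{ij}+\log T_{ij}$ satisfy*

$$|T|\ge k/17,\qquad \sum_{i\ne j}T_{ij}(w_{ij})_+\le9\gamma|T|.$$

*Proof.* Maximize $\sum_{i\ne j}T_{ij}(8\gamma+1-w_{ij})$ over such matrices. By Lagrangian duality, the maximum equals

$$\inf_{v\in\mathbb R^k,\ d\in\mathbb R_{\ge0}^k}\ \sum_id_i+\sum_{i\ne j}e^{8\gamma-s_{ij}+v_i-v_j-d_i}.$$

Suppose some $(v,d)$ has value below $k\gamma$. Then $I=\{i:d_i<2\gamma\}$ has more than $k/2$ elements, and

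$$\frac1{|I|}\sum_{i\ne j\in I}e^{-s_{ij}+v_i-v_j}\le2\gamma e^{-6\gamma}\le e^{-4\gamma}.$$

This contradicts (6) and (7). So the maximum is at least $k\gamma$.

Since $T_{ij}=e^{w_{ij}-s_{ij}}$, we have $\sum T_{ij}(w_{ij})_-\le\sum e^{-s_{ij}}\le k$. The maximizer therefore satisfies

$$(8\gamma+1)|T|\ge k(\gamma-1)+\sum T_{ij}(w_{ij})_+.$$

Both claims follow from $\gamma\ge2$. □

*2) The random dataset:* Let $Q=(T+T^\intercal)/(2|T|)$. This is a law on pairs $i\ne j$ whose marginals are equal and at most $17/k$. Draw $m=\lceil k/100\rceil$ independent pairs $(i_l,j_l)\sim Q$, and set $A_i=|\{l:i_l=i\}|$ and $B_j=|\{l:j_l=j\}|$.

Let $h=\lfloor\varepsilon_0/\varepsilon\rfloor$. By averaging, some index $o$ satisfies $\sum_{j\ne o}(e^{-s_{oj}}+e^{-s_{jo}})\le2e^{-\gamma}$. Put $\omega_i=1$ for $i\ne o$ and $\omega_o=n/h-(k-1)-m$. Then

$$1\le\omega_o\le2N/\varepsilon_0\le k^2e^\gamma.$$

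The dataset contains $h(\omega_i+A_i)$ copies of $\bar x_i$ and $h(\omega_j+B_j)$ copies of $\bar y_j$.

Parametrize potentials by $f,g\in\mathbb R^k$ through

$$\varphi(\bar x_i)=v_i+f_i+\tfrac12\log\tfrac n{h\omega_i},\qquad \psi(\bar y_j)=c(\bar x_j,\bar y_j)-v_j+g_j+\tfrac12\log\tfrac n{h\omega_j},$$

where $v$ belongs to the fixed configuration. Write $z_{ij}=f_i+g_j$. Up to a term independent of $(f,g)$, the objective $(n/h)\mathsf D_1$ equals

$$\mathcal D=\sum_lz_{i_lj_l}+\sum_i\omega_i(z_{ii}+1)-\sum_{i,j}\frac{(\omega_i+A_i)(\omega_j+B_j)}{\sqrt{\omega_i\omega_j}}\,e^{z_{ij}-s_{ij}}.$$

Hence $\mathsf G_1=(h/n)(\max\mathcal D-\mathcal D)$. Repeated points cause no difficulty: a maximizer over all $(f,g)$ satisfies (2), so it assigns equal potentials to equal points.

*3) The optimum is large:* Test $f_i=-g_i=\frac\gamma4\operatorname{sign}(A_i-B_i)$. The counts are binomial with bounded means, so $\mathbb E[(1+A_i)(1+B_j)]\le C$. Therefore

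$$\mathbb E[\max\mathcal D]\ge\frac\gamma4\mathbb E\|A-B\|_1-Ck-Ce^{\gamma/2}(k+2\sqrt{\omega_o})e^{-\gamma}.$$

Also, $\mathbb E\|A-B\|_1\ge\sum_l\mathbb P(B_{i_l}=0)\ge m(1-17(m-1)/k)\ge0.8m$. Thus

$$\mathbb E[\max\mathcal D]\ge\gamma m/5-Cm.\tag{8}$$

*4) A private output has small value:* Define

$$\mathcal E(f,g)=\sum_i\chi(z_{ii})+\sum_{i\ne j}e^{z_{ij}-s_{ij}}.$$

This function does not depend on the sampled pairs, and $\mathcal D\le\sum_lz_{i_lj_l}-\mathcal E$. We claim that every $(f,g)$ satisfies

$$m\,\mathbb E_Q[z_{ij}]\le Cm+\mathcal E/2,\qquad m\,\mathbb E_Q|z_{ij}|\le C(m\gamma+\mathcal E).\tag{9}$$

The first bound follows from $\mathbb E_Q[z_{ij}]=\mathbb E_Q[z_{ii}]$, the inequality $z\le\chi(z)/20+C$, and $m\le k/2$.

For the second, $|z|\le1+\chi(z)$ gives $\mathbb E_Q|z_{ii}|\le1+17\mathcal E/k$. Next, $T_{ij}(z_{ij})_+\le T_{ij}(w_{ij})_++e^{z_{ij}-s_{ij}}$. By Lemma 2, the mean of $(z_{ij})_+$ under $T/|T|$ is at most $9\gamma+17\mathcal E/k$. Since $T$ is a circulation, the mean of $z_{ij}$ under $T/|T|$ is $\mathbb E_Q[z_{ii}]$. The identities $|z|=2z_+-z$ and $z_{ji}=z_{ii}+z_{jj}-z_{ij}$ now give (9).

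To handle $\delta$, we truncate. We have $s_{ij}\ge-\log k$ and, by (7), $s_{ij}+s_{ji}\le k\gamma$. Hence $z_{ij}\le2k\gamma+\log\mathcal E$ for $i\ne j$. It follows that $\mathcal D\le0$ outside the set $F=\{\mathcal E\le Ck^2\gamma\}$. On $F$, the last identity above also gives $|z_{ij}|\le Ck^2\gamma$.

Resampling the $l$-th pair changes at most $2h$ records. Let $z$ and $z'$ be the outputs before and after resampling, each set to zero outside $F$. Group privacy, applied to the positive and negative parts, gives

$$\mathbb E[z_{i_lj_l}]\le\mathbb E[z'_{i_lj_l}]+C\varepsilon_0\,\mathbb E|z'_{i_lj_l}|+Ch\delta k^2\gamma.$$

Here $h\delta k^2\le\varepsilon_0$. Moreover, $z'$ has the law of $z$ and is independent of $(i_l,j_l)$. Summing over $l$ and using (9),

$$\mathbb E[\mathcal D]\le Cm+C\varepsilon_0m\gamma-(\tfrac12-C\varepsilon_0)\,\mathbb E[\mathcal E\mathbb 1_F].$$

For small $\varepsilon_0$ and large $C_0$, comparison with (8) shows that the expected gap is at least $h\gamma m/(10n)\ge k\gamma/(CN)$. □

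### *B. Proof of Theorem 2*

We first show that small margins make $c$-transforms sparse.

**Lemma 3** (Sparse transforms)**.** *Let $\bar\psi(y)=\min_{x\in A}\{c(x,y)-f(x)\}$, and let $t\ge0$. Suppose the cost restricted to $A\times\mathcal Y$ has $\gamma_k^0\le t$. Then restricting the minimum to some $2k\log|\mathcal Y|+1$ or fewer points of $A$ changes $\bar\psi$ by at most $t$ everywhere.*

*Proof.* Let $x(y)$ attain the minimum at $y$. Draw an arc $y\to y'$ if $c(x(y),y')-f(x(y))\le\bar\psi(y')+t$. Any $k$ vertices with no arcs between them would give a configuration with all off-diagonal slacks above $t$. So the independence number is below $k$.

By Turán's theorem, every set of $m$ vertices contains one with arcs to at least $m/(2k)$ of them, counting itself. Select such vertices greedily until $\mathcal Y$ is covered, and keep their minimizers. □

**Lemma 4** (Chained selection)**.** *Consider a finite tree with all leaves at depth $J$. Each internal node carries a public distribution $\rho$ on its children, and each leaf a data-dependent score. Suppose that, for any two neighboring datasets, the score changes of the leaves below any node of depth $j$ lie in an interval of length $\Delta_j$. Then an $(\varepsilon,0)$-DP mechanism selects a leaf whose expected score is at least*

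$$\operatorname{score}(v_J)-\frac J\varepsilon\sum_{j=1}^J\Delta_{j-1}\log\frac1{\rho(v_j)}$$

*for every root-to-leaf path $v_0,\dots,v_J$.*

*Proof.* Put $\kappa_j=J\Delta_j/\varepsilon$. Let $V$ be the score on leaves. At a node $v$ of depth $j$, let

$$V(v)=\kappa_j\log\sum_{v'}\rho(v')e^{V(v')/\kappa_j},$$

summing over its children. Starting at the root, move from $v$ to $v'$ with probability $\rho(v')e^{(V(v')-V(v))/\kappa_j}$.

The function $V$ is monotone in the scores and commutes with adding constants. So the changes of $V(v)$ and $V(v')$ lie in a common interval of length $\Delta_j$, and each move is $(\varepsilon/J,0)$-DP.

The expected increment of $V$ in a move is $\kappa_j$ times a KL divergence, hence nonnegative. Finally, $V(v_{j-1})\ge V(v_j)-\kappa_{j-1}\log(1/\rho(v_j))$ along any path. □

*The tree.* Let $t_j=2^{1-j}\Gamma$. The root carries $\psi_0=0$. The children of a node carrying $\psi_{j-1}$ are indexed by tuples $(\bar x_l,f_l)_{l\le m}$ with

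$$0\le m\le n,\qquad \bar x_l\in\mathcal X,\qquad f_l\in(\Gamma/n)\mathbb Z\cap[-4\Gamma,0].$$

The child's function $\psi_j$ is $\min_l\{c(\bar x_l,\cdot)-f_l\}$, clipped pointwise to within $t_{j-1}$ of $\psi_{j-1}$. The empty tuple leaves the function unchanged.

The distribution $\rho$ chooses $m$ uniformly and then a uniform tuple, so $\log(1/\rho)\le C(m+1)\ell$. All descendants of a node at depth $j$ lie within $2t_j$ of its function.

*A good path.* Let $A=\operatorname{supp}\mu$. Choose an optimal $\varphi^\star$ that is a transform of the other potential, normalized by $\max_A\varphi^\star=0$. Its values on $A$ lie in $[-4\Gamma,0]$. Put

$$\bar\psi(y)=\min_{x\in A}\{c(x,y)-\varphi^\star(x)\},\qquad\text{so that }\|\bar\psi\|_\infty\le t_0.\tag{10}$$

Lemma 3 and rounding give the following step.

> (∗) Suppose $\|\psi_{j-1}-\bar\psi\|_\infty\le t_{j-1}$, $t_j\ge2\Gamma/n$, and $\gamma_k^0\le t_j/2$ on $A\times\mathcal Y$. Then some child has $\|\psi_j-\bar\psi\|_\infty\le t_j$ and $\log(1/\rho)\le Ck\ell^2$.

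Set $W'=W_0(A)+\Gamma$ and $J=\lceil\log_2n\rceil$. While $t_j\ge8W'/N$, apply (∗) with $k=\lceil2W'/t_j\rceil\in[2,N]$. Afterwards use empty tuples. The final function is within $CW'/N$ of $\bar\psi$, and every step has $t_{j-1}\log(1/\rho)\le C\ell^2W'$.

*Selection.* A leaf outputs the feasible pair $(\psi_J^c,\psi_J)$ and has score $\mu\psi_J^c+\nu\psi_J$. The pair $(\bar\psi^c,\bar\psi)$ is optimal, so the good path ends at a leaf with gap at most $CW'/N$. Lemma 4 applies with $\Delta_j=8t_j/n$ and adds at most $CJ^2\ell^2W'/N$. The mechanism itself uses neither $A$ nor $W'$. □

### *C. Proof of Theorem 3*

*1) Preparation:* The next lemma bounds the total sensitivity of the Gibbs kernel by the effective rank.

**Lemma 5** (Total sensitivity)**.** *For all $x_1,\dots,x_n\in\mathcal X$ and $w_1,\dots,w_n>0$,*

$$\sum_j\max_y\frac{w_jK(x_j,y)}{\sum_iw_iK(x_i,y)}\le S:=Cr\ell.$$

*The same holds with the two domains exchanged.*

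*Proof.* Let $\bar y_j$ attain the $j$-th maximum, and consider the configuration $(x_j,\bar y_j)$ with $v_j=\log w_j$. The sum equals $\sum_j1/d_j$, where $d_j=\sum_ie^{-s_{ij}}\ge1$. Indices with $d_j>n$ contribute at most 1.

For dyadic $t\in[1,n]$, let $I=\{j:t\le d_j<2t\}$. If $|I|>r$, then $\gamma_{|I|}\ge-\log(2t)$, and (6) gives

$$1>\gamma_{r+1}\ge\log\frac{|I|-1}{2tr}.$$

So $|I|\le7tr$ in all cases, and each of the $O(\ell)$ classes contributes at most $7r$. □

By Theorem 2, (1) and (6), we have $u_1\le C\ell^4(W/N+\log n)$. This proves the theorem if $W\ge N/L_0$, for any fixed factor $L_0$ of the form $L$. Assume henceforth that $W<N/L_0$, with $L_0$ sufficiently large. Since $W\ge\min\{r,\lfloor N\rfloor\}$ and $W\ge2\Gamma$, we get

$$r\le W,\qquad 1\le\Gamma\le n,\qquad m:=\lceil CS\ell\rceil\le n.$$

Normalize $\max_i\varphi^\star(x_i)=0$, so that $|\varphi^\star|,|\psi^\star|\le6\Gamma$. Let $p^\star=K/(a^\star b^\star)$, and define

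$$Pg(x)=\nu\big(p^\star(x,\cdot)g\big),\qquad P^\intercal f(y)=\mu\big(p^\star(\cdot,y)f\big).$$

By (2), both operators map the constant 1 to itself on the whole domain.

Put $\sigma_j=\max_xp^\star(x,y_j)\ge1$. By Lemma 5, the average $\bar\sigma$ of these numbers is at most $S$. Draw $m$ independent indices $j$ with probabilities proportional to $\sigma_j$. Let $\tilde Pg$ be the average of the corresponding functions $\bar\sigma\,p^\star(\cdot,y_j)g(y_j)/\sigma_j$.

Each summand has mean $Pg$, magnitude at most $S\|g\|_\infty$, and second moment at most $S\,P(g^2)$. Hence

$$\mathbb E\|\tilde Pg-Pg\|_{L^2(\mu)}^2\le\frac Sm\|g\|_{L^2(\nu)}^2.\tag{11}$$

For $0\le g\le1$, Bernstein's inequality and a union bound over $\mathcal X$ give

$$\mathbb P\big(\|\tilde Pg-Pg\|_\infty>1/4\big)\le n^{-2}.\tag{12}$$

Let $\mathcal H_{\mathcal X}$ be the public dictionary of sums $\sum_{l\le m}\alpha_lK(\cdot,\bar y_l)$. Here $\bar y_l\in\mathcal Y$, and each $\alpha_l$ is $0$ or $\pm e^{z/n^3}$ for an integer $|z|\le Cn^4$. Then $\log|\mathcal H_{\mathcal X}|\le CS\ell^2$.

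For $|g|\le2$, the function $a^\star\tilde Pg$ is a combination of $m$ columns of $K$ with coefficients at most $e^{Cn}$ in magnitude. Rounding these coefficients shows that every realization has some $h\in\mathcal H_{\mathcal X}$ with

$$\|h/a^\star-\tilde Pg\|_\infty\le1/n.\tag{13}$$

Define $\tilde P^\intercal$ and $\mathcal H_{\mathcal Y}$ symmetrically.

The mechanism has three stages, each using a third of the privacy budget. It calls Lemma 1 $O(\ell^2)$ times, so basic composition costs only a factor $L$. We analyze successful calls and account for failures at the end.

*2) Sinkhorn with advice:* We maintain a list of states $(a_0,b_0,a,b)$. Initially it contains all positive $a_0\in\mathcal H_{\mathcal X}$ and $b_0\in\mathcal H_{\mathcal Y}$, with $a=a_0$ and $b=b_0$.

A row step first releases a measure $\hat\nu$ satisfying (5). The queries are the functions $h/(4b)$ clipped to $[0,1]$, for all $h\in\mathcal H_{\mathcal Y}$ and all $b$ in the list. Each state is then replaced by one successor for every advice $h\in\mathcal H_{\mathcal X}$, with

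$$a(x)=\hat\nu\big(K(x,\cdot)/b\big)+h(x),\quad\text{clipped to }[a_0(x)/2,\,2a_0(x)].$$

Column steps are symmetric. We alternate for $C\ell$ steps. The logarithms of the list size and of the number of queries stay below $CS\ell^3$. So (5) holds with $\tau=LS/N$.

**Lemma 6** (A good candidate)**.** *Some final state has $a/a^\star,\,b/b^\star\in[1/3,3]$ everywhere, and*

$$\|a^\star/a-1\|_{L^2(\mu)}^2+\|b^\star/b-1\|_{L^2(\nu)}^2\le C\tau\ell.$$

*Proof.* By (12) and (13) with $g=1$, some initial state has $|a_0/a^\star-1|\le1/3$ and $|b_0/b^\star-1|\le1/3$. Its clipping intervals contain $a^\star$ and $b^\star$, and keep all its descendants within a factor 3 of them.

Consider a row step from such a descendant. Put

$$w=b^\star/b,\qquad R(x)=(\hat\nu-\nu)\big(p^\star(x,\cdot)w\big).$$

For any $I\subseteq\mathcal X$,

$$\mu(R\mathbb 1_I)=(\hat\nu-\nu)(wP^\intercal\mathbb 1_I)=\mathbb E\big[(\hat\nu-\nu)(w\tilde P^\intercal\mathbb 1_I)\big],$$

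where the expectation is over the sampled indices only. The function $w\tilde P^\intercal\mathbb 1_I$ takes values in $[0,3S]$, and its expected $\nu$-mean is at most $3\mu(I)$. By (12) and (13), with probability at least $1-n^{-2}$ it is uniformly within $3/n$ of four times a query. So (5) and Jensen's inequality give

$$|\mu(R\mathbb 1_I)|\le C\big(\sqrt{\tau\mu(I)}+\tau\big).$$

Taking $I=\{R>t\}$ and $I=\{R<-t\}$ yields $\mu(|R|>t)\le C\tau/t^2$ for $0<t\le2$. Integrating over $t$, we obtain $\mu(\min\{2,|R|\}^2)\le C\tau\ell$.

Now choose a realization of $\tilde P(1-w)$ whose error obeys the bound in (11), and take the advice $h$ from (13). Before clipping,

$$a/a^\star-1=R+(\tilde P-P)(1-w)+O(1/n).$$

Clipping does not increase this error and caps it at 2. Since $|a^\star/a-1|\le3|a/a^\star-1|$ and $m\ge36S$,

$$\|a^\star/a-1\|_{L^2(\mu)}\le\tfrac12\|b^\star/b-1\|_{L^2(\nu)}+C\sqrt{\tau\ell}.$$

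Iterating this inequality and its column analogue proves the lemma. □

*3) Selection:* Use the tree of Section V-B down to the first depth $J$ with $t_J\le8\ell$. Define $\bar\psi$ by (10), now with the entropic $\varphi^\star$.

For $1\le j\le J$, we have $t_j>4\ell$. With $k=\lceil4W/t_j\rceil\in[2,N]$, (6) gives $\gamma_k^0\le W/k+\ell\le t_j/2$. So (∗) yields a path with $\|\psi_J-\bar\psi\|_\infty\le8\ell$, on which every step has $t_{j-1}\log(1/\rho)\le C\ell^2W$.

Attach the whole final list, with uniform $\rho$, below every node of depth $J$. Fix a cap $\Lambda=N/L\in[1,n]$, with the factor $L$ specified in the repair stage. A leaf forms its pair $(\varphi,\psi)$ as follows:

- Clip $-\log b$ to within $9\ell$ of $\psi_J$ to obtain $\psi$.
- Clip $-\log a$ to within $9\ell$ of $\psi_J^c$, and take the minimum of the result with $\psi^c+\log\Lambda$ to obtain $\varphi$.

Every leaf then has $p\le\Lambda$ everywhere.

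By (2), $\bar\psi\le\psi^\star\le\bar\psi+\log n$ on $\mathcal Y$, and $\varphi^\star\le\bar\psi^c\le\varphi^\star+\log n$ on $\operatorname{supp}\mu$. So along the good path, clipping does not increase the pointwise errors of the state from Lemma 6 on these sets. By (3), its gap before taking the minimum is at most $C\tau\ell$.

The minimum lowers $\varphi(x_i)$ by at most $9\max_yp^\star(x_i,y)/\Lambda$. By Lemma 5, this adds at most $9S/\Lambda$ to the gap. Hence some leaf has gap at most $LW/N$.

The dual objective itself is too sensitive to serve as a score, so we trim it. With $\lambda=2\log n+1$, define

$$\mathsf S=\mu\varphi+\nu\psi+1-\min_{I,I'\subseteq[n]}\Big\{\frac1{n^2}\sum_{i\notin I,\,j\notin I'}p(x_i,y_j)+\lambda\frac{|I|+|I'|}n\Big\}.$$

Then $\mathsf S\ge\mathsf D_1$. The minimum has sensitivity at most $\lambda/n$, since a changed record can be added to $I$ or $I'$.

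The leaves below a node of depth $j$ lie within $C(t_j+\ell)$ of one another. Lemma 4 therefore applies with $\Delta_j=C(t_j+\ell)/n$. The selected leaf satisfies

$$\mathbb E[\xi]\le LW/N,\qquad \xi:=\mathsf{OT}_c^1-\mathsf S+1/n.\tag{14}$$

*4) Repair:* Let $I,I'$ attain the minimum for the selected leaf, and put $\beta=(|I|+|I'|)/n$. By optimality, each row $i\notin I$ satisfies $n^{-1}\sum_{j\notin I'}p(x_i,y_j)\le\lambda$. The same holds for columns.

Lowering the potentials of the records in $I$ and $I'$ by $2\log n$ would make their entries of $p$ at most $1/n$. Weak duality then gives $\mathsf{OT}_c^1\ge\mathsf S+\beta-1/n$, that is, $\beta\le\xi$. These sets are private, so we find substitutes for them.

Initially all domain points are *active*. The row sum of an active $x$ is $\nu(p(x,\cdot)\mathbb 1_{\rm active})$, and column sums are defined likewise. Run one round for each $t=2^i\cdot8\lambda$, with $i=\lceil\log_2n\rceil,\dots,0$. We maintain the invariant that all active sums are at most $2t$ when the round begins.

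In each round, estimate these sums using Lemma 1 with $\zeta=1/16$, dividing the queries by $\Lambda$. Choose the factor $L$ in $\Lambda$ so that the additive error in each sum is at most 1. The total error is then at most $t/4$.

Simultaneously deactivate all points whose estimate exceeds $3t/4$. Survivors have sums at most $t$, which maintains the invariant. Deactivated points had sums above $t/2$.

A deactivated row $i\notin I$ received at least $t/4$ of its sum from active columns in $I'$. Each such column had sum at most $2t$. So there are at most $8|I'|$ such rows per round, and symmetrically at most $8|I|$ such columns. In total, at most $C\ell\beta n$ records are deactivated.

The mechanism lowers the potentials by $2\log n$ at all deactivated points and outputs the result. This costs at most $C\ell^2\beta$ in the linear terms. In the exponential term, deactivated points contribute at most $1/n$, and active records in $I$ or $I'$ contribute at most $8\lambda\beta$. Thus the output has

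$$\mathsf D_1\ge\mathsf S-C\ell^2\beta-1/n,\qquad\text{so}\qquad\mathsf G_1\le C\ell^2\xi.$$

Finally, every possible output has gap at most $Cn$, and the total failure probability is at most $n^{-2}$. Together with (14), this proves the theorem. □

### *D. Proof of Theorem 4*

Take $\zeta=\alpha/(C\Gamma)$ and $T=\lceil\Gamma/\zeta^2\rceil$. Give each step the budget

$$\Big(\frac{\varepsilon}{C\sqrt{T\log(2/\delta)}},\ \frac\delta{2T}\Big).$$

Advanced composition gives privacy. With $\lambda=L\sqrt T/(\zeta^2N)$, Lemma 1 yields $|\hat q_x-\nu q_x|\le\zeta(\nu q_x+\lambda)$. The assumption on $N$ ensures $\lambda S\le\zeta^2$, with $S$ from Lemma 5. It also ensures $T\le n^2$, which gives the running time.

Suppose all estimates succeed. Consider a row step from $a$ to $a'$, and put $h(x)=\nu(K(x,\cdot)/b)$. Then

$$z':=\frac{h+\lambda m}{a'}\in\Big[\frac{1-\zeta}{1+\zeta},\,1\Big].$$

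In particular, all row sums $h/a'$ are at most 1 after the step. By symmetry and the initialization, all column sums are at most 1 before it. Lemma 5 therefore gives $\mu(m/a)\le S$.

With $z=(h+\lambda m)/a$, the step increases the dual objective by

$$\mu\Big(\log\frac a{a'}-\frac h{a'}+\frac ha\Big)\ge\mu\big(\chi(\log z)-\chi(\log z')\big)-\lambda S\ge\mu\big(\chi(\log z)\big)-C\zeta^2.$$

Column steps obey the same bound, and the initial gap is at most $4\Gamma$. So the quantity $\mu(\chi(\log z))$, or its column analogue, averages at most $C\zeta^2$ over the steps.

We have $|z-1|\le C\big(\sqrt{\chi(\log z)}+\chi(\log z)\big)$. Hence the $L^1$ error of the marginal about to be updated averages at most $C\zeta$. The error of the other marginal is no larger, because it equals one minus the total mass.

The function $\log(h+\lambda m)$ has oscillation at most $4\Gamma$. So both potentials always have oscillation at most $C\Gamma$, and $|\varphi\oplus\psi|\le C\Gamma$. After a shift, the optimal pair is within $C\Gamma$ of the current one in the supremum norm. By concavity, the gap is at most $C\Gamma$ times the marginal errors. Its average is thus at most $C\Gamma\zeta\le\alpha/2$.

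Even if some estimate fails, $\lambda\ge1/n$ ensures $p\le n$ and $|\varphi\oplus\psi|\le C(\Gamma+\log n)$. The gap is then at most $Cn\Gamma$. This event has probability at most $n^{-8}$ and contributes at most $\alpha/2$. □

### *E. Proof of Corollary 2*

*(i)* The triangle inequality gives $s_{ij}+s_{ji}\le2c(\bar x_i,\bar x_j)$, so $\gamma_k^0\le\mathrm{sep}_k$. Taking $\bar x_i=\bar y_i$ and $v=0$ gives equality. Now apply Corollary 1.

*(ii)* Constants here may depend on $d$. Round the records to a grid of mesh $1/n$, which changes the cost by $O(1/n)$. Extend the released potentials as piecewise constant functions, and lower one of them by that amount. The gap grows by only $O(1/n)$, so Theorems 2 and 3 apply with $\ell=O(\log n)$.

For any configuration, put $z_i=\bar x_i+\bar y_i\in[0,2]^d$. Then

$$s_{ij}+s_{ji}=2\langle\bar x_i-\bar x_j,\bar y_i-\bar y_j\rangle\le\tfrac12\|z_i-z_j\|^2.$$

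For $m\le k/2$, partition $[0,2]^d$ into at most $m$ cells of diameter $O(m^{-1/d})$. At least $k(k/m-1)$ ordered pairs of distinct indices share a cell. By the arithmetic-geometric mean inequality,

$$\gamma_k^\eta\le O(m^{-2/d})-\eta\log(k/m-1).$$

Choose $m=\lfloor\min\{k/2,\eta^{-d/2}\}\rfloor$. This shows that $\gamma_k^\eta\le O(k^{-2/d})$, and that $\gamma_k^\eta<0$ once $k$ exceeds a constant multiple of $\eta^{-d/2}$. Hence $W_\eta=O(\min\{N,\eta^{-d/2}\}^{1-2/d})$, which gives the upper bound.

For the lower bound, place $\bar x_i=\bar y_i$ on a regular grid. Then $\gamma_k^\eta\ge\Omega(k^{-2/d})-\eta\log k$. For a small constant $c'$, take

$$k=\Big\lfloor\min\big\{N,\ (c'/(\eta\log N))^{d/2}\big\}\Big\rfloor.$$

If $c_d$ is small enough, then $k\ge2$, $\gamma_k^\eta=\Omega(k^{-2/d})$, and the hypothesis of Theorem 1 holds. Applying that theorem on this finite grid gives $u_\eta=\Omega(k^{1-2/d}/N)$. □
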